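# The Price of Smoothing SQRT-Lasso: A Sharp Tradeoff Between Conditioning and Adaptation to the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

SQRT-Lasso can be tuned without knowing the noise level $\sigma$, but its loss is nonsmooth. Li et al. (2016) smooth the loss, and their guarantees then require the smoothing parameter to be small relative to $\sigma$. We determine how far this requirement can be relaxed by any convex loss of the residual and any convex penalty, both chosen without seeing the response.

Suppose that $\sigma$ is known up to a factor $\rho$, the signal-to-noise ratio is at most $B$, and the loss has condition number at most $\kappa$. Let $\phi=\sqrt{s\log d/n}$ be small and $d\ge n^{1+a}$ for a fixed $a>0$. Assume Gaussian noise and a design with the restricted eigenvalue and $\ell_1$-quotient properties, such as a standard Gaussian design. Then the best worst-case prediction error, in units of $\sigma$, is of order
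$$\phi+\min\big\{1,\ \phi\rho/\kappa,\ \phi\sqrt{B/\kappa}\big\}.$$
The smoothing of Li et al. attains the term $\phi\rho/\kappa$. A new scale-equivariant estimator, tuned to $s$ and $B$, attains the term $\phi\sqrt{B/\kappa}$.

## 1 Introduction

We observe $y=X\theta^*+\epsilon$, where $X\in\mathbb R^{n\times d}$ is a fixed design, $\theta^*$ has at most $s$ nonzero entries, and $\epsilon\sim N(0,\sigma^2I_n)$. The Lasso (Tibshirani, 1996) attains the minimax prediction error $\sigma\phi$, where $\phi=\sqrt{s\log d/n}$, if its regularization parameter is proportional to $\sigma$. SQRT-Lasso (Belloni et al., 2011) attains the same rate without knowing $\sigma$, by using the nonsmooth loss $\|y-X\theta\|_2$.

To make first order methods applicable, Li et al. (2016) use the smoothing of Nesterov (2005) and solve
$$\min_\theta\ \frac1{\sqrt n}\|y-X\theta\|_\mu+\lambda\|\theta\|_1,\qquad \|r\|_\mu=\max_{\|z\|_2\le1}\Big\{z^\top r-\frac\mu2\|z\|_2^2\Big\}.\tag{1.1}$$
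Their guarantees assume $\mu\le\sqrt n\sigma/4$, so a lower bound on $\sigma$ is needed after all. A conservative bound inflates the Lipschitz constant of the gradient, which scales as $1/\mu$ and enters their bound for the first phase of optimization. The same smoothing is studied by Ndiaye et al. (2017) and Massias et al. (2020).

These results concern one particular surrogate, and leave room for a better one. For example, the organic Lasso (Yu and Bien, 2019) pairs least squares with the penalty $\|\theta\|_1^2$. It has a perfectly conditioned loss and needs no knowledge of $\sigma$, though its known guarantees are of the slow-rate type. The lower bounds for convex penalties of Bellec (2018) and Celentano and Montanari (2022) concern the least squares loss at a single noise level.

We optimize over all convex losses and penalties at once. Under the assumptions of §3, we find the optimal prediction error up to constants for every noise range $\rho$, signal-to-noise bound $B$ and condition number $\kappa$. To our knowledge, this tradeoff has not been determined before. It has three implications.

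(I) As $\phi\to0$, the minimax rate is attainable if and only if $\kappa\gtrsim\min\{\rho,B\}$.

(II) Without a bound on the signal, the smoothing (1.1) cannot be improved. Its condition number is of order $\rho$, and so at least is that of every loss attaining the minimax rate.

(III) With a bound on the signal-to-noise ratio, no information about $\sigma$ is needed. One estimator loses only a factor $1+\sqrt{B/\kappa}$, simultaneously for all $\sigma>0$.

As an extension, we treat designs that satisfy only the restricted eigenvalue condition, and losses that depend only on the norm of the residual.

Our lower bound compares the estimator on pure noise with the estimator on a strong signal. These are the two situations that Bellec (2018) calls the noise barrier and the large signal bias. We link them across noise levels, for a general loss, through the monotonicity of the subdifferential. Our estimator borrows the sparse-plus-dense decomposition of lava (Chernozhukov et al., 2017). It also uses a Dantzig-type constraint with a free scale, as in Gautier and Tsybakov (2013).

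Our results concern the global conditioning of the loss rather than iteration counts, so they are compatible with the local linear convergence found by Li et al. They do not cover procedures that choose the loss or penalty after seeing $y$. The proofs are in the appendices.

**Notations:** We write $A=X/\sqrt n$ and $\bar y=y/\sqrt n=A\theta^*+\sigma\xi$, where $\xi\sim N(0,I_n/n)$. We set $\tau=\sqrt{\log d/n}$, so that $\phi=\tau\sqrt s$. An unmarked norm is Euclidean. We define the seminorms
$$D_k(z)=\max\{\langle z,A\vartheta\rangle:\|\vartheta\|_0\le k,\ \|\vartheta\|\le1\},\qquad D=D_s.$$
Thus $D_k(z)$ is the Euclidean norm of the $k$ largest entries of $A^\top z$ in absolute value. The constants $c,C>0$, and those hidden in $\asymp$ and $\gtrsim$, depend only on the constants $K$ and $a$ of Assumption 3.3.

## 2 Estimators

We describe the general class, followed by the two members that turn out to be optimal. Throughout, $\lambda=100K\tau$.

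(I) A **convex M-estimator** is a measurable map $\bar y\mapsto\hat\theta$ such that
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^d}\ \mathcal L(\bar y-A\theta)+\mathcal R(\theta).\tag{2.1}$$
Here $\mathcal L:\mathbb R^n\to\mathbb R$ is convex, and $\mathcal R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper and convex. Both may depend on $X$ and on the parameter class, but not on $y$. We assume no symmetry or separability. Moving a linear term from $\mathcal L$ to $\mathcal R$ does not change (2.1), so we take $0$ to be a minimizer of $\mathcal L$.

(II) The **smoothed SQRT-Lasso** (1.1) has $\mathcal R=\lambda\|\cdot\|_1$ and $\mathcal L=\|\cdot\|_{\bar\mu}$, where $\bar\mu=\mu/\sqrt n$. Its gradient is $\nabla\mathcal L(r)=r/\max\{\|r\|,\bar\mu\}$.

(III) The **cone estimator** has parameters $\kappa\ge1$ and $\gamma\in[1,1/\phi]$. Fix a unit vector $e\in\mathbb R^n$ with $\|A^\top e\|_\infty\le\lambda/20$. A random direction has this property with high probability (Appendix A). With $\beta=30000K^4\phi$, define a convex cone and a norm by
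$$\mathcal C=\{r:\langle e,r\rangle+D(r)\le0\},\qquad N(f)=\min_{Au+be+v=f}\big\{\lambda\|u\|_1+\beta|b|+\|v\|\big\}.$$
The estimator is (2.1) with
$$\mathcal L(r)=\frac12\|r\|^2+\frac{\kappa-1}2\operatorname{dist}^2(r,\mathcal C),\qquad \mathcal R(\theta)=\frac\gamma2N(A\theta)^2.\tag{2.2}$$
This loss is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. Both functions in (2.2) are positively homogeneous of degree two, so the fit $A\hat\theta$ is scale equivariant.

The dense component $v$ lets the penalty sense the noise level. The cone term makes the loss stiff against a sparse misfit. The component $be$ moves pure noise into $\mathcal C$ by a displacement of only $O(\phi\sigma)$, so the stiff term does not force the estimator to fit the noise.

## 3 Conditioning and Statistical Analysis

We first define accuracy and conditioning. Fix $\sigma_1>0$ and $\rho,B\in[1,\infty]$. A pair $(\theta^*,\sigma)$ with $\sigma>0$ is *admissible* if
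$$\|\theta^*\|_0\le s,\qquad \sigma_1/\rho\le\sigma\le\sigma_1,\qquad \|\theta^*\|\le B\sigma.$$

**Definition 3.1.** An estimator is *$\delta$-accurate* if, for every admissible pair, with probability at least $3/4$,
$$\|A(\hat\theta-\theta^*)\|\le\delta\sigma.\tag{3.1}$$

**Definition 3.2.** A differentiable loss is *$\kappa$-conditioned* if, for some $m>0$, its gradient is $\kappa m$-Lipschitz and $\|\nabla\mathcal L(r)\|\ge m\|r\|$ whenever $\|r\|\le2\sigma_1$.

Every strongly convex loss with condition number at most $\kappa$ is $\kappa$-conditioned. So is $\|\cdot\|_{\bar\mu}$ with $\bar\mu=2\sigma_1/\kappa$, although it is not strongly convex.

We use two assumptions on the design.

**Assumption 3.3.** For some $K\ge1$ and all $v\in\mathbb R^d$,
$$\|v\|\le K(\|Av\|+\tau\|v\|_1),\qquad \|Av\|\le K(\|v\|+\tau\|v\|_1).\tag{3.2}$$
Moreover, $s\ge1$, $d\ge\max\{3,n^{1+a}\}$ for some $a>0$, and $\phi\le c_0$ for a sufficiently small $c_0=c_0(K,a)$.

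Up to constants, (3.2) is the restricted eigenvalue condition of Li et al. It shows that the $\ell_2$ and $\ell_1$ bounds in their Theorem 3.7 together imply $C\phi$-accuracy. Our lower bounds therefore apply to any convex M-estimator that retains those two guarantees.

**Assumption 3.4.** Every $f\in\mathbb R^n$ equals $Ax$ for some $x$ with $\tau\|x\|_1\le K\|f\|$.

This is the $\ell_1$-quotient property (Wojtaszczyk, 2010). In the regime above, a standard Gaussian design satisfies both assumptions with high probability, with $K=K(a)$ (Raskutti et al., 2011; Foucart and Rauhut, 2013, Chapter 11).

### 3.1 Lower Bound

**Theorem 3.5.** Suppose Assumptions 3.3 and 3.4 hold. If a convex M-estimator with a $\kappa$-conditioned loss is $\delta$-accurate, then
$$\delta\ge c\Big(\phi+\min\big\{1,\ \phi\rho/\kappa,\ \phi\sqrt{B/\kappa}\big\}\Big).$$

The reason is as follows. To ignore strong noise, the penalty must be steep near the origin. By convexity, it is then steep along some sparse direction at large amplitudes. When the noise is weak, the loss can overcome this slope only if its curvature is large.

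### 3.2 Matching Upper Bounds

**Theorem 3.6.** Suppose Assumption 3.3 holds. For every $s$-sparse $\theta^*$ and all $\sigma,\bar\mu>0$, with probability at least $1-6/d-2e^{-cn}$, every smoothed SQRT-Lasso solution satisfies
$$\|A(\hat\theta-\theta^*)\|\le C\phi(\sigma+\bar\mu).$$

Theorem 3.6 follows from the standard Lasso argument. We include it because we need all values of $\bar\mu$. The next theorem is the main construction.

**Theorem 3.7.** Suppose Assumption 3.3 holds and $X$ has rank $n$. For every $s$-sparse $\theta^*$ and every $\sigma>0$, with probability at least $1-6/d-2e^{-cn}$, the cone estimator satisfies
$$\|A(\hat\theta-\theta^*)\|\le C\Big(\frac\sigma\gamma+\frac{\gamma\phi^2}{\kappa}\|\theta^*\|\Big).$$

Together, the three theorems determine the tradeoff.

**Corollary 3.8.** Suppose Assumptions 3.3 and 3.4 hold. Let $\delta^*$ be the infimum of all $\delta$ for which some convex M-estimator with a $\kappa$-conditioned loss is $\delta$-accurate. For all $\kappa\in[1,\infty)$ and $\rho,B\in[1,\infty]$,
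$$\delta^*\asymp\phi+\min\big\{1,\ \phi\rho/\kappa,\ \phi\sqrt{B/\kappa}\big\}.$$

The condition $\mu\le\sqrt n\sigma/4$ of Li et al. holds over the whole noise range when $\bar\mu=\sigma_1/(4\rho)$, which gives $\kappa=8\rho$. When $B=\infty$ and $\phi\to0$, no loss and penalty that keep the rate $\phi$ can improve this by more than a constant factor.

## 4 Extension to General Designs and Radial Losses

For strongly convex losses and unbounded signals, the quotient property is unnecessary.

**Theorem 4.1.** Suppose Assumption 3.3 holds and $B=\infty$. Among convex M-estimators whose loss is strongly convex with condition number at most $\kappa$, the optimal accuracy is of order $\phi+\min\{1,\phi\rho/\kappa\}$.

Call a loss *radial* if $\mathcal L(r)=\ell(\|r\|)$, where $\ell$ is convex and has a positive derivative on $(0,\infty)$. Least squares, SQRT-Lasso and (1.1) all have radial losses.

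**Theorem 4.2.** Suppose Assumption 3.3 holds and $\rho=\infty$. Consider a $\delta$-accurate convex M-estimator with a radial loss.

(I) If $\ell'(x)=O(x^\nu)$ as $x\to0$ for some $\nu\in(0,1]$, then
$$\delta\ge c\min\{1,\ \phi B^{\nu/(1+\nu)}\}.$$
If $X$ has rank $n$, the loss $\|r\|^{1+\nu}$ with a suitable convex penalty attains this bound up to a constant.

(II) If $B=\infty$ and $\delta\le c$, then $\ell'(\sigma_1/2)\le C(\delta/\phi)\,\ell'(0+)$.

By part (I), a radial loss with a Lipschitz gradient loses a factor $\sqrt B$ when $\rho=\infty$, however large its condition number. The non-radial term in (2.2) is therefore needed. By part (II), a radial loss that is minimax for all signals and arbitrarily small noise has a slope that is constant up to a bounded factor on $(0,\sigma_1/2]$. In this sense it must be the SQRT-Lasso loss.

Finally, nondifferentiability is necessary even without radial symmetry or a Lipschitz gradient.

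**Proposition 4.3.** Suppose Assumption 3.3 holds, $X$ has rank $n$, and $\rho=B=\infty$. If $\mathcal L$ is differentiable and $0$ is its only minimizer, then no convex M-estimator with loss $\mathcal L$ is $1/4$-accurate.

## A Intermediate Results

Assumption 3.3 is in force throughout. We use freely that $\phi$ is small. Since $n^{-1/2}\le\tau\le\phi$, this also makes $n$ and $d$ large.

Let $k_0=\lfloor(4K\tau)^{-2}\rfloor$. Then $s\le k_0\le n$ and $k_0\log d\ge cn$. By (3.2), every $2k_0$-sparse vector $v$ satisfies
$$\|v\|/(2K)\le\|Av\|\le2K\|v\|.\tag{A.1}$$

We first collect the properties of $D$.

**Lemma A.1.** For all $z\in\mathbb R^n$ and $h\in\mathbb R^d$:

1. $D(z)\le\min\{2K\|z\|,\ \sqrt s\|A^\top z\|_\infty\}$.
2. $\langle z,Ah\rangle\le D(z)\,(\|h\|+\|h\|_1/\sqrt s)$.
3. $\|h\|\le\|h\|_1/(8\sqrt s)+6K^2D(Ah)$.
4. Under Assumption 3.4, $D(z)\ge\phi\|z\|/(2K)$.

*Proof.* Part 1 follows from (A.1) and the definition of $D$.

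For part 2, split $A^\top z$ into its $s$ largest entries and the rest. Each remaining entry is at most $D(z)/\sqrt s$ in absolute value.

For part 3, let $H=\|h\|+\|h\|_1/\sqrt s$. Part 2 gives $\|Ah\|^2\le D(Ah)H$, so by (3.2),
$$\|h\|\le K\sqrt{D(Ah)H}+K\phi H\le H/9+\tfrac92K^2D(Ah).$$
Rearranging proves the claim.

For part 4, take $x$ with $Ax=z/\|z\|$ and $\tau\|x\|_1\le K$. Then $\|x\|_1/\sqrt s\le K/\phi$, and (3.2) gives $\|x\|\le2K^2\le K/\phi$. Apply part 2 with $h=x$. ∎

Next, we show that sparse translates of likely sets must overlap.

**Lemma A.2.** For $1\le k\le k_0$, there is a set $\mathcal W$ of $k$-sparse unit vectors with $\log|\mathcal W|\ge ck\log d$ and $\|A(w-w')\|\ge1/(2K)$ for distinct $w,w'\in\mathcal W$.

Moreover, let $\alpha=c'\tau\sqrt k$ for a small constant $c'$. If $\mathbb P(\xi\in G_w)\ge1/2$ for each $w\in\mathcal W$, then the sets $G_w+\alpha Aw$ are not pairwise disjoint.

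*Proof.* The fraction of $k$-subsets of $\{1,\dots,d\}$ that share at least $k/2$ elements with a given one is at most $2^k(k/d)^{k/2}$. Greedy selection gives at least $(d/4k)^{k/2}$ subsets $S$ with pairwise intersections below $k/2$. Take $w=\mathbf 1_S/\sqrt k$. Then $\|w-w'\|\ge1$, and the first claim follows from (A.1) and $k\le d^{1/(1+a)}$.

If the translates were disjoint, a uniformly random $w$ could be recovered from $\alpha Aw+\xi$ with probability at least $1/2$. The mutual information is at most $2K^2n\alpha^2\le\frac14\log|\mathcal W|$, and $\log2<\frac14\log|\mathcal W|$. This contradicts Fano's inequality. ∎

Lemma A.2 also gives the classical minimax bound. Take $k=s$, and let $G_w$ be the event (3.1) for the pair $(\sigma_1\alpha w,\sigma_1)$. An overlap gives $\alpha/(2K)\le2\delta$. Hence every $\delta$-accurate estimator has
$$\delta\ge c\phi.\tag{A.2}$$
In the lower bounds we may therefore replace $\delta$ by $\max\{\delta,\phi\}$. We may also assume that $\delta$ is below a small constant. So from now on, $\phi\le\delta\le1/4$.

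Call $\xi$ *good* for an admissible pair if (3.1) holds and $0.9\le\|\xi\|\le1.1$. This has probability at least $0.65$. For a good $\xi$, the residual $r=\bar y-A\hat\theta$ satisfies $\sigma/2\le\|r\|\le2\sigma$. We call $f=A\hat\theta$ the *fit* and $z=\nabla\mathcal L(r)$ the *score*. All our losses are differentiable at $r\ne0$.

Optimality in (2.1) gives $A^\top z\in\partial\mathcal R(\hat\theta)$. By monotonicity of $\partial\mathcal R$, any two such outcomes satisfy
$$\langle z-z',f-f'\rangle\ge0.\tag{A.3}$$
The next lemma uses (A.3) to compare two noise levels.

**Lemma A.3.** Let $\sigma\le\sigma'$ be admissible noise levels, and let $t$ be finite with $0<t\le B\sigma$. Let $z_0$ be the score of a good outcome for $(0,\sigma')$.

1. Let $u=A\vartheta$, where $\|\vartheta\|_0\le s$ and $\|\vartheta\|\le1$. If $z_1$ is the score of a good outcome for $(t\vartheta,\sigma)$, then
$$\langle z_0-z_1,u\rangle\le\frac{2\delta\sigma'}t\big(\|z_0\|+\|z_1\|\big).$$
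2. Suppose $\nabla\mathcal L$ is $\kappa$-Lipschitz, and let $\bar z=\mathbb E\nabla\mathcal L(\sigma\xi)$. Then $\|\bar z\|\le\kappa\sigma$ and
$$D(z_0-\bar z)\le6K\kappa\delta\sigma+\frac{2\delta\sigma'}t\big(\|z_0\|+2\kappa\sigma\big).$$

*Proof.* The two fits satisfy $\|f_1-f_0-tu\|\le2\delta\sigma'$, so part 1 follows from (A.3).

For part 2, the bound on $\bar z$ follows from $\nabla\mathcal L(0)=0$ and $\mathbb E\|\xi\|\le1$. Choose $u=A\vartheta$ attaining $D(z_0-\bar z)$. Then $\|u\|\le2K$, so the function $\xi\mapsto\langle\nabla\mathcal L(\sigma\xi),u\rangle$ is $2K\kappa\sigma$-Lipschitz. By the Gaussian Poincaré and Chebyshev inequalities, with probability at least $3/4$,
$$\langle\nabla\mathcal L(\sigma\xi)-\bar z,u\rangle\le4K\kappa\sigma/\sqrt n\le4K\kappa\delta\sigma.$$
Pick such a $\xi$ that is also good for $(t\vartheta,\sigma)$. Its residual is within $\delta\sigma$ of $\sigma\xi$. Therefore $\langle z_1-\bar z,u\rangle\le6K\kappa\delta\sigma$ and $\|z_1\|\le2\kappa\sigma$. Combining these with part 1 proves the claim. ∎

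For the upper bounds we work on the event $\mathcal E$ that
$$0.9\le\|\xi\|\le1.1,\quad\|A^\top\xi\|_\infty\le\lambda/25,\quad|\langle\xi,e\rangle|\le2\tau,\quad|\langle\xi,A\theta^*\rangle|\le2\tau\|A\theta^*\|.$$
The columns of $A$ have norm at most $2K$, so Gaussian tail bounds give $\mathbb P(\mathcal E)\ge1-6/d-2e^{-cn}$. Normalizing any vector with the first two properties produces the direction $e$ required in §2.

For $h=\hat u-\theta^*$, we will use the standard inequality
$$\|\hat u\|_1-\|\theta^*\|_1\ge\|h\|_1-2\sqrt s\|h\|.\tag{A.4}$$
The last lemma treats a Lasso solution with a data-dependent parameter.

**Lemma A.4.** On $\mathcal E$, let $w=\bar y-A\hat u$ and $h=\hat u-\theta^*$. Suppose $A^\top w\in\omega\lambda\,\partial\|\hat u\|_1$ for some $\omega>0$ with $\omega\ge\frac12\min\{\|w\|,\sigma\}$. Then
$$\|Ah\|\le C\phi\omega,\qquad\lambda\|h\|_1\le C\phi^2\omega,\qquad\|w\|\le1.1\sigma+C\phi\omega.$$

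*Proof.* The subgradient inequality, (A.4) and (3.2) give
$$\langle w,Ah\rangle\ge\omega\big(\tfrac12\lambda\|h\|_1-200K^2\phi\|Ah\|\big).\tag{A.5}$$

Suppose $\|w\|<\sigma/2$. Then $\|w\|\le2\omega$, and (A.5) gives $\lambda\|h\|_1\le5\|Ah\|$. Hence $|\langle\xi,Ah\rangle|\le\|Ah\|/5$. Since $w=\sigma\xi-Ah$,
$$\|w\|^2\ge0.81\sigma^2-0.4\sigma\|Ah\|+\|Ah\|^2\ge0.77\sigma^2,$$
which is a contradiction.

Thus $\omega\ge\sigma/4$, and so $\langle w,Ah\rangle\le\frac14\omega\lambda\|h\|_1-\|Ah\|^2$. With (A.5), this gives
$$\|Ah\|^2+\tfrac14\omega\lambda\|h\|_1\le200K^2\phi\omega\|Ah\|.$$
All three bounds follow. ∎

## B Proof of Theorem 3.5

Rescale $\mathcal L$ and $\mathcal R$ so that $m=1$. Set
$$\sigma=\frac{\phi\sigma_1}{100K^2\kappa\delta},\qquad t=\frac{32K\delta\sigma_1}\phi.$$
Suppose that both $\sigma\ge\sigma_1/\rho$ and $t\le B\sigma$.

Take a good outcome for $(0,\sigma_1)$. By Definition 3.2, its score satisfies
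$$\|z_0\|\ge\sigma_1/2\ge50\kappa\sigma.$$
Therefore $\|z_0-\bar z\|\ge\|z_0\|/2$ and $\|z_0\|+2\kappa\sigma\le2\|z_0\|$. Lemma A.1(4) and Lemma A.3(2), with $\sigma'=\sigma_1$, now give
$$\frac\phi{4K}\|z_0\|\le D(z_0-\bar z)\le\frac{6\phi\sigma_1}{100K}+\frac\phi{8K}\|z_0\|.$$
This implies $\|z_0\|\le0.48\sigma_1$, a contradiction.

One of the two suppositions must therefore fail. That is,
$$100K^2\kappa\delta/\phi>\rho\qquad\text{or}\qquad3200K^3\kappa\delta^2/\phi^2>B.$$
Together with (A.2), this proves the theorem. ∎

## C Proof of Theorem 3.6

The optimality condition of (1.1) is the hypothesis of Lemma A.4 with $\omega=\max\{\|w\|,\bar\mu\}$. The last bound of that lemma gives $\omega\le C(\sigma+\bar\mu)$, and the first bound completes the proof. ∎

## D Proof of Theorem 3.7

We work on $\mathcal E$. Let $(\hat u,\hat b,\hat v)$ attain the minimum defining $N(A\hat\theta)$, and put
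$$t=\gamma N(A\hat\theta),\qquad h=\hat u-\theta^*,\qquad\hat r=\bar y-A\hat\theta,\qquad\zeta=\operatorname{dist}(\hat r,\mathcal C).$$
Since $A$ is onto, minimizing over $\theta$ is the same as minimizing over all triples $(u,b,v)$. By the chain rule for subdifferentials, $(\hat u,\hat b,\hat v)$ also minimizes
$$\mathcal L(\bar y-Au-be-v)+t\big(\lambda\|u\|_1+\beta|b|+\|v\|\big).\tag{D.1}$$

**Step 1: a basic inequality.** The function $g(r)=\langle e,r\rangle+D(r)$ is sublinear and $3K$-Lipschitz. By Lemma A.1(1), $g(-e)\le-1/2$ and $g(\xi)\le6K\phi$. For any $v_0\in\mathbb R^n$, set
$$b_0=12K\phi\sigma+6K\|v_0\|,\qquad r_0=\sigma\xi-v_0-b_0e.$$
Then $g(r_0)\le0$, so $r_0\in\mathcal C$. Let
$$\Delta=r_0-\hat r=Ah+(\hat b-b_0)e+\hat v-v_0,$$
and note that $\zeta\le\|\Delta\|$. Compare the values of (D.1) at $(\hat u,\hat b,\hat v)$ and $(\theta^*,b_0,v_0)$. With (A.4), we obtain
$$\tfrac12\|\Delta\|^2+\tfrac{\kappa-1}2\zeta^2+t\big(\lambda\|h\|_1+\beta|\hat b|+\|\hat v\|-\|v_0\|\big)\le\langle r_0,\Delta\rangle+200Kt\phi\|h\|+t\beta b_0.\tag{D.2}$$

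**Step 2: the case $t\ge4\sigma$.** Take $v_0=0$, and let $p=\lambda\|h\|_1+\beta|\hat b|+\|\hat v\|$. We have
$$\|A^\top r_0\|_\infty\le\lambda t/2,\qquad|\langle e,r_0\rangle|\le\beta t/2,\qquad\|r_0\|\le t/2.$$
Hence $\langle r_0,\Delta\rangle\le\frac t2(p+\beta b_0)$, and (D.2) gives
$$\tfrac\kappa2\zeta^2+\tfrac t2p\le200Kt\phi\|h\|+\tfrac32t\beta b_0.\tag{D.3}$$

We now use the cone to control $\|h\|$. Since $g(\hat r)\le3K\zeta$ and $\hat r=\sigma\xi-Ah-\hat be-\hat v$,
$$D(\hat r)\le3K\zeta-\langle e,\hat r\rangle\le3K\zeta+2\phi\sigma+\lambda\|h\|_1+|\hat b|+\|\hat v\|.$$
The triangle inequality for $D$ then yields
$$D(Ah)\le D(\hat r)+4K\phi\sigma+|\hat b|+2K\|\hat v\|\le6K\big(\phi\sigma+\zeta+|\hat b|+p\big).\tag{D.4}$$
By Lemma A.1(3), the choice of $\beta$, and $\beta\le1/2$,
$$200K\phi\|h\|\le\tfrac\lambda4\|h\|_1+\tfrac\beta4\big(\phi\sigma+\zeta+|\hat b|+p\big)\le\tfrac38p+\tfrac\beta4(\phi\sigma+\zeta).$$
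Substituting this into (D.3) gives
$$\tfrac\kappa2\zeta^2+\tfrac t8p\le Ct\phi(\zeta+\phi\sigma).$$

Let $E=\phi(\sigma+t/\kappa)$. The last display implies $\zeta\le CE$ and $p\le C\phi E$. Thus $|\hat b|$, $\|\hat v\|$ and $\|h\|_1/\sqrt s$ are all at most $CE$. By (D.4), Lemma A.1(3) and (3.2), so is $\|Ah\|$. Therefore $\|A(\hat\theta-\theta^*)\|\le CE$.

It remains to bound $t$. Using $\gamma\phi\le1$ and $\sigma\le t$,
$$t\le\gamma(\lambda\|\theta^*\|_1+p)\le100K\gamma\phi\|\theta^*\|+C\phi t.$$
So $t\le200K\gamma\phi\|\theta^*\|$. Since $\phi\le1/\gamma$, the theorem follows in this case.

**Step 3: the case $t<4\sigma$.** Here $\|\hat v\|\le t/\gamma\le4\sigma/\gamma$. We first show that $t\ge\sigma/4$.

Optimality in $v$ and strong convexity give $\|\hat r\|\le\|\nabla\mathcal L(\hat r)\|\le t$. Hence $N(\bar y)\le t/\gamma+\|\hat r\|\le2t$. On the other hand, the definition of $N$ gives $\langle\xi,f\rangle\le1.1N(f)$ and $\tau\|f\|\le N(f)/50$ for every $f$. Therefore
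$$1.1N(\bar y)\ge\langle\xi,\bar y\rangle\ge0.81\sigma-2\tau(\|\bar y\|+1.1\sigma)\ge0.8\sigma-N(\bar y)/25.$$
Thus $N(\bar y)\ge\sigma/2$, and $t\ge\sigma/4$.

Now take $v_0=\hat v$ and write $b'=\hat b-b_0$, so that $\Delta=Ah+b'e$. On $\mathcal E$,
$$\langle r_0,\Delta\rangle\le\tfrac t4\big(\lambda\|h\|_1+\beta|b'|\big)+2b_0\|\Delta\|.$$
Since $|\hat b|\ge|b'|-b_0$, inequality (D.2) gives
$$\tfrac12\|\Delta\|^2+\tfrac{3t}4\big(\lambda\|h\|_1+\beta|b'|\big)\le2b_0\|\Delta\|+200Kt\phi\|h\|+2t\beta b_0.$$
By (3.2), $\|h\|\le K(\|\Delta\|+|b'|+\tau\|h\|_1)$. The resulting terms in $|b'|$ and $\|h\|_1$ are absorbed by the left side. As $t\phi\le b_0$, we are left with
$$\|\Delta\|^2\le Cb_0\|\Delta\|+Cb_0^2.$$
Hence $\|A(\hat\theta-\theta^*)\|=\|\Delta+b_0e+\hat v\|\le Cb_0\le C\sigma/\gamma$. ∎

## E Proof of Corollary 3.8

The lower bound is Theorem 3.5. For the upper bound, take the best of three estimators.

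1. Unpenalized least squares is $1.1$-accurate.
2. By Theorem 3.6, the smoothed SQRT-Lasso with $\bar\mu=2\sigma_1/\kappa$ is $C\phi(1+\rho/\kappa)$-accurate.
3. If $\phi\sqrt{B/\kappa}\le1$, take $1/\gamma=\phi\max\{1,\sqrt{B/\kappa}\}$. Assumption 3.4 implies that $X$ has rank $n$. By Theorem 3.7, the cone estimator is $C\phi(1+\sqrt{B/\kappa})$-accurate. ∎

## F Proof of Theorem 4.1

**Part 1: lower bound.** Normalize $\mathcal L$ to be $1$-strongly convex. Apply Lemma A.2 with $k=k_0$, taking every $G_w$ to be the good set for $(0,\sigma_1)$. This gives two good outcomes with $\xi-\xi'=Ax$, where
$$\|Ax\|\ge c,\qquad\|x\|+\|x\|_1/\sqrt s\le C/\phi.$$
For small $\delta$, their residuals satisfy $\|r-r'\|\ge\sigma_1(\|Ax\|-2\delta)\ge c\sigma_1$. Strong convexity, (A.3) and Lemma A.1(2) give
$$\|r-r'\|^2\le\langle z-z',r-r'\rangle\le\sigma_1\langle z-z',Ax\rangle\le C\sigma_1D(z-z')/\phi.$$
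Hence $D(z-z')\ge c\phi\sigma_1$.

Fix an admissible noise level $\sigma$. By the triangle inequality, one of the two scores, say $z_0$, satisfies $D(z_0-\bar z)\ge c\phi\sigma_1/2$. Letting $t\to\infty$ in Lemma A.3(2) gives $\delta\ge c\phi\sigma_1/(\kappa\sigma)$. Now let $\sigma\downarrow\sigma_1/\rho$ and use (A.2).

**Part 2: upper bound.** Take $\mathcal R=\lambda\|\cdot\|_1$ and
$$\mathcal L(r)=\|r\|_{\bar\mu}+\frac{\|r\|^2}{2\sigma_1},\qquad\bar\mu=\frac{\sigma_1}{\kappa-1},$$
omitting the first term when $\kappa=1$. This loss has condition number at most $\kappa$. Lemma A.4 applies with
$$\frac1\omega=\frac1{\max\{\|w\|,\bar\mu\}}+\frac1{\sigma_1}.$$
Since $\omega\le\|w\|+2\sigma_1/\kappa$, the error is at most $C\phi(\sigma+\sigma_1/\kappa)$. When $\phi\rho/\kappa>1$, use unpenalized least squares instead. ∎

## G Proof of Theorem 4.2

**Part 1: lower bounds.** Apply Sudakov's inequality to the set $\mathcal W$ of Lemma A.2 with $k=k_0$. This gives $\mathbb ED_{k_0}(\xi)\ge c$. Since $D_{k_0}$ is $2K$-Lipschitz, there is a constant $c_2\in(0,1]$ such that $D_{k_0}(\xi)\ge c_2$ with probability at least $3/4$.

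Let $0<\sigma\le\sigma'\le\sigma_1$, and pick such a $\xi$ that is good for $(0,\sigma')$. If $\delta\le c_2/(4K)$, its residual $r_0$ satisfies
$$D(r_0)\ge\sqrt{s/k_0}\,D_{k_0}(r_0)\ge\phi\sigma'(c_2-2K\delta)\ge c_1\phi\|r_0\|,\qquad c_1=c_2/4.$$
The score $z_0$ is a positive multiple of $r_0$. Hence some $u=A\vartheta$, as in Lemma A.3, has $\langle z_0,u\rangle\ge c_1\phi\|z_0\|$.

Set $t=4\delta\sigma'/(c_1\phi)$ and $q=c_1B\phi/(16\delta)$. Then $t\le B\sigma$ whenever $\sigma'\le4q\sigma$. In that case, choose a good outcome for $(t\vartheta,\sigma)$ with $|\langle\xi,u\rangle|\le2\|u\|/\sqrt n$. Its residual satisfies $\langle r_1,u\rangle\le6K\delta\sigma$, so $\langle z_1,u\rangle\le12K\delta\|z_1\|$.

Lemma A.3(1) now gives $\frac12c_1\phi\|z_0\|\le13K\delta\|z_1\|$. With $\Gamma=26K\delta/(c_1\phi)\ge1$, we conclude that
$$\ell'(\sigma'/2)\le\Gamma\,\ell'(2\sigma)\qquad\text{whenever }\sigma\le\sigma'\le\min\{4q\sigma,\sigma_1\}.\tag{G.1}$$

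If $B=\infty$, take $\sigma'=\sigma_1$ and let $\sigma\to0$. This proves (II).

For (I), it suffices to treat finite $B$. If $q>1$, then (G.1) gives $\ell'(qx)\le\Gamma\ell'(x)$ for all small $x$. Iterating, $\ell'(xq^{-j})\ge\Gamma^{-j}\ell'(x)>0$ for all $j$. Since $\ell'(x)=O(x^\nu)$, this forces $q^\nu\le\Gamma$. The same inequality is trivial if $q\le1$. It rearranges to $(\delta/\phi)^{1+\nu}\ge cB^\nu$.

**Part 2: upper bound.** Let $\Lambda=B^{\nu/(1+\nu)}$. We may assume that $\phi\Lambda$ is small, since otherwise $\mathcal R=0$ suffices. Take $\gamma=1/(\phi\Lambda)$ and
$$\mathcal L(r)=\frac{\|r\|^{1+\nu}}{1+\nu},\qquad\mathcal R(\theta)=\frac{\gamma^\nu N_0(A\theta)^{1+\nu}}{1+\nu},\qquad N_0(f)=\min_{Au+v=f}\{\lambda\|u\|_1+\|v\|\}.$$
Let $(\hat u,\hat v)$ attain $P=N_0(A\hat\theta)$. Put $\hat r=\bar y-A\hat\theta$, $z=\nabla\mathcal L(\hat r)$, $w=\hat r+\hat v$ and $t=(\gamma P)^\nu$. The optimality conditions are
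$$A^\top z\in t\lambda\,\partial\|\hat u\|_1,\qquad z\in t\,\partial\|\hat v\|.$$
If $t=0$, then $\bar y=0$, which has probability zero. So $t>0$, and $z\ne0$ because $\langle z,A\hat\theta\rangle=tP>0$. We work on $\mathcal E$.

*Case 1: $\hat v\ne0$.* The vectors $\hat r$, $\hat v$ and $w$ point in the same direction, and $\|\hat r\|=\gamma P\ge\gamma\|\hat v\|$. Lemma A.4 applies with $\omega=\|w\|$ and gives $\|w\|\le2\sigma$. The error is at most $C\phi\sigma+2\sigma/\gamma\le C\phi\Lambda\sigma$.

*Case 2: $\hat v=0$.* Lemma A.4 applies with $\omega=(\gamma P)^\nu\|w\|^{1-\nu}\ge\|w\|$. It gives
$$\|w\|\le C(\sigma+\phi\omega),\qquad\gamma P=\gamma\lambda\|\hat u\|_1\le C(B/\Lambda)(\sigma+\phi\omega).$$
Since $(B/\Lambda)^\nu=\Lambda$, we get $\omega\le C\Lambda(\sigma+\phi\omega)$, and hence $\omega\le C\Lambda\sigma$. The error is again at most $C\phi\Lambda\sigma$. ∎

## H Proof of Proposition 4.3

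Suppose the estimator is $1/4$-accurate, and let $z_0$ be the score of a good outcome for $(0,\sigma_1)$. In Lemma A.3(1), fix $t$ and let $\sigma\to0$. A differentiable convex function has a continuous gradient, so $z_1\to0$.

Letting $t\to\infty$ then gives $\langle z_0,A\vartheta\rangle\le0$ for every $s$-sparse $\vartheta$. Thus $A^\top z_0=0$, and $z_0=0$ because $A$ has rank $n$. The residual of this outcome therefore minimizes $\mathcal L$, so it equals zero. This contradicts the fact that its norm is at least $\sigma_1/2$. ∎
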